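# Removing s-or-t-useless edges exhaustively in near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

An edge of a directed flow network can be discarded if it lies on no simple path from the source, or on no simple path to the sink. Discarding such edges may create new ones. For a simple directed graph with $n$ vertices and $m$ edges, we compute the final result of this process deterministically in $O(n+m\log(2n^2/m))$ time. This is at most $O(n+m\log n)$, and it is linear when $m=\Omega(n^2)$. We also show that the process takes exactly $n-2$ rounds in the worst case, for every $n\ge4$. The two results answer a question and prove a conjecture of Biedl, Brejová and Vinař.

## 1 Background

Let $G$ be a directed graph with $n$ vertices, $m$ edges, a source $s$ and a sink $t\ne s$. We assume that $G$ has no self-loops or parallel edges; opposite edges are allowed. Whatever the capacities are, some maximum flow uses only edges of simple paths from $s$ to $t$. Biedl, Brejová and Vinař [BBV00] observed that recognizing these edges is NP-complete, by a theorem of Fortune, Hopcroft and Wyllie [FHW80]. They therefore introduced the following relaxation.

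**Definition 1** *An edge is* s-useful *if it is the last edge of a simple path starting at $s$, and* t-useful *if it is the first edge of a simple path ending at $t$. Otherwise it is* s-useless *or* t-useless*, respectively. It is* s-or-t-useless *if it fails at least one of the two tests.*

Call a graph *reduced* if it has no s-or-t-useless edge. A union of reduced subgraphs of $G$ is reduced, so there is a largest one. We call it the *core* of $G$ and regard it as a set of edges. The core contains every simple path from $s$ to $t$. Hence it has the same maximum flow value as $G$ for all capacities. If $t$ cannot be reached from $s$, the core is empty, and we exclude this case from now on.

Deleting an s-or-t-useless edge does not change the core. We can therefore find the core in *rounds*, each of which deletes all edges that are s-or-t-useless at its start. The algorithm of [BBV00, Theorem 8 and Lemma 9] performs one round in $O(m\log n)$ time, and so finds the core in $O(n+m^2\log n)$ time. That paper also gives graphs with $3k+2$ vertices that need $2k$ rounds. It conjectures that $O(n)$ rounds are always enough, and it asks for an algorithm that avoids the rounds.

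Misiołek and Chen [MC05] lowered the total time to $O(m(n+m))$. This is the best bound we know to have been stated for the problem. A single round takes only linear time, since it amounts to computing two dominator trees [AHLT99, BGK+08].

Georgiadis et al. [GHI+17] maintain a dominator tree under edge deletions in $O(mn\log n)$ total time, which is the natural route to a bound near $mn$. This route is unlikely to lead further, because they also prove a nearly matching lower bound for such data structures under the OMv conjecture.

For plane graphs of degree three without clockwise cycles, Fakcharoenphol, Laekhanukit and Sukprasert [FLS17] find in linear time all edges that lie on no simple path from $s$ to $t$. Their method depends on the embedding.

We prove two results for general directed graphs.

- In Section 2 we show that new useless edges appear only inside nested, shrinking sets of vertices. It follows that the worst-case number of rounds is exactly $n-2$ for $n\ge4$ (Theorem 6).
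- In Section 3 we compute the core in $O(n+m\log(2n^2/m))$ time and linear space (Theorem 15). Thus all rounds together cost no more than the bound of [BBV00] for one round.

Section 4 lists open problems.

## 2 Finding where useless edges can appear

Reversing all edges and exchanging $s$ with $t$ turns every statement below into a *mirror* statement, which we use without separate proof. All lemmas allow parallel edges.

### 2.1 Dominators

Let $H$ be a network. A vertex is *reachable* if there is a path to it from $s$. It is *live* if it is reachable and has a path to $t$. To *trim* $H$ is to delete all vertices that are not live. This takes linear time and preserves the core. It also preserves all paths from $s$ to a live vertex and from a live vertex to $t$.

For a vertex $z$, let

$$F(z)=\{x: H-z \text{ has a path from } s \text{ to } x\},\qquad B(z)=\{x: H-z \text{ has a path from } x \text{ to } t\}.$$

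In particular $F(s)=B(t)=\emptyset$. We say that $z$ *dominates* $x$ if $x\notin F(z)$, and that $z$ *postdominates* $x$ if $x\notin B(z)$. Every vertex dominates and postdominates itself. For a second graph $H'$ we write $F'$ and $B'$. We use three standard facts.

- **(D1)** Dominance is transitive; equivalently, $F(z)\subseteq F(z')$ if $z$ dominates $z'$. Of two dominators of a reachable vertex, one dominates the other. Distinct reachable vertices do not dominate each other mutually.
- **(D2)** If $z$ dominates $x$ and $y$ has a path to $x$ in $H-z$, then $z$ dominates $y$. Hence, if $z$ dominates a reachable vertex $x$, there is a path from $z$ to $x$ all of whose vertices are dominated by $z$.
- **(D3)** An edge $(x,z)$ is s-useless if and only if $z$ dominates $x$. Such an edge lies on no simple path from $s$. So deleting s-useless edges changes neither reachability nor any set $F(\cdot)$.

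The dominator tree of a graph whose vertices are all reachable can be computed deterministically in linear time [AHLT99, BGK+08]. In this tree the ancestors of a vertex are exactly its dominators. By (D3), all s-useless edges can thus be found in linear time.

### 2.2 Loops

The next notion is a variant of the natural loops used in compilers [ASU86].

**Definition 2** *An* s-loop *with* header *$z$ is a set $L$ of at least two live vertices such that $H[L]$ is strongly connected and $z\in L$ dominates all of $L$. A* t-loop *is defined in the same way with postdominance. A* loop *is an s-loop or a t-loop. The edges of a loop $L$ are those of $H[L]$.*

Trimming does not change the loops. Every edge from an s-loop to its header is s-useless, and there is at least one such edge. The converse also holds.

**Lemma 3** *Let $(x,z)$ be an s-useless edge with $x$ live. Let $L(x,z)$ consist of $z$ and all reachable vertices that have a path to $x$ in $H-z$. Then $L(x,z)$ is an s-loop with header $z$.*

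**Proof:** Let $y\in L(x,z)-\{z\}$. By (D2), $z$ dominates $y$. A simple path from $s$ to $y$ therefore passes through $z$, and from there on it stays in $L(x,z)$. Also $y$ has a path to $z$ through $x$ inside $L(x,z)$. So the set is strongly connected. Its vertices are live because $x$ is. $\square$

**Lemma 4** *The maximal s-loops of a trimmed network are pairwise disjoint, and they can be found in linear time.*

**Proof:** If two s-loops meet, then by (D1) one header dominates the other, so their union is an s-loop. This proves disjointness.

The union of all s-loops with header $z$ equals the union of the sets $L(x,z)$ over the s-useless edges $(x,z)$. One backward search from the tails of these edges, which does not pass $z$, finds this union. Scan the dominator tree in preorder, and do this search for each vertex $z$ that is not yet assigned to a loop. Every maximal s-loop is met first at its header, so the searches cover disjoint sets. $\square$

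The following lemma says where new loops can come from.

**Lemma 5** *Let $H'$ be obtained from $H$ by deleting s-useless edges, and let $L$ be a loop of $H'$. Then $L$ is a loop of $H$ of the same type and with the same header, or $L$ is a proper subset of a loop of $H$.*

**Proof:** For an s-loop the first alternative holds by (D3). Let $L$ be a t-loop of $H'$ with header $u$, and suppose that $u$ does not postdominate some $y\in L$ in $H$. Take a simple path from $y$ to $t$ in $H-u$. It contains a deleted edge; let $(x,z)$ be the last one. Then $z\in B'(u)$, so $z\notin L$. Every vertex of $L$ has a path to $y$ inside $L$, and from there to $x$, without meeting $z$. Since $x$ is live in $H$, Lemma 3 applies, and $L\subseteq L(x,z)-\{z\}$. $\square$

Together with its mirror, Lemma 5 shows that after any deletions of s-or-t-useless edges, every loop is contained in a loop of the original graph.

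### 2.3 The number of rounds

We count only rounds that delete at least one edge.

**Theorem 6** *For every $n\ge4$, each network with $n$ vertices is reduced after at most $n-2$ rounds, and some network with $n$ vertices and $3n-5$ edges needs $n-2$ rounds.*

**Proof:** Let $H_i$ be the graph after $i$ rounds. We can view a round as deleting its s-useless edges first and its other edges second; the latter are then still t-useless. A loop cannot survive a round with the same type and header, since the header loses all its incoming or all its outgoing edges within the loop. By Lemma 5, every loop of $H_{i+1}$ is thus a proper subset of a loop of $H_i$. In $H_1$ no edge enters $s$ or leaves $t$, so loops have at most $n-2$ vertices. Hence the loops of $H_{n-3}$ have at most two vertices.

Suppose that $H_{n-2}$ is not reduced. By symmetry, assume that it has a t-useless edge $(y,y')$. In $H_{n-3}$ this edge is both s-useful and t-useful. So $y$ is reachable there, and there is a simple path $y,y',\dots,t$. Some later edge $(x,z)$ of this path is deleted in the next round. The path shows that $(x,z)$ is t-useful, so it is s-useless. But then $y,y',z$ are three distinct vertices of the loop $L(x,z)$ of $H_{n-3}$, a contradiction.

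For the lower bound, take vertices $x_1=s$, $x_2=t$, $x_3,\dots,x_n$ and the following $2n-3$ edges:

- $(x_i,x_{i+2})$ for odd $i\le n-2$;
- $(x_{i+2},x_i)$ for even $i\le n-2$;
- an edge between $x_i$ and $x_{i+1}$ for each $i<n$, directed from the odd to the even index.

Each of them lies on a simple path from $s$ to $t$ that goes up through odd indices and then down through even ones. So none of them is ever deleted. For $2\le i\le n-1$, add $e_i=(x_n,x_i)$ if $i$ is odd, and $e_i=(x_i,x_n)$ if $i$ is even.

The edge $e_2$ leaves $t$ and is deleted in the first round. For $i\ge3$, the edge $e_i$ is s-useful and t-useful as long as $e_{i-1}$ is present. For odd $i$ the two paths are
$$x_1,x_3,\dots,x_{i-2},x_{i-1},x_n,x_i\quad\text{and}\quad x_n,x_i,x_{i-1},x_{i-3},\dots,x_2 .$$
For even $i$ they are
$$x_1,x_3,\dots,x_{i-1},x_i,x_n\quad\text{and}\quad x_i,x_n,x_{i-1},x_{i-2},x_{i-4},\dots,x_2 .$$

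Now suppose that $e_2,\dots,e_{i-1}$ are gone. For odd $i$, the only edge leaving $\{x_1,\dots,x_{i-1}\}$ ends in $x_i$, so $e_i$ is s-useless. For even $i$, the only edge entering this set starts in $x_i$, so $e_i$ is t-useless. Thus round $i-1$ deletes exactly $e_i$. $\square$

### 2.4 Splitting the network

For a set $K$ of vertices other than $s$ and $t$, define a network $N(K)$ on $K\cup\{s,t\}$. Its *inner* edges are those of $H[K]$. It also has one edge $(s,y)$ for each $y\in K$ that has an edge of $H$ coming from outside $K$. Likewise it has one edge $(y,t)$ for each $y\in K$ that has an edge of $H$ leaving $K$. If $H$ is trimmed, so is $N(K)$.

**Lemma 7** *Let $H$ be trimmed. Let $K_1,\dots,K_p$ be disjoint sets avoiding $s$ and $t$ such that every loop lies in one of them. Then an edge of $H$ is outside the core of $H$ if and only if it is an inner edge of some $N(K_i)$ and is outside the core of $N(K_i)$.*

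**Proof:** We use induction on the number of edges. Suppose first that $H$ is reduced. For an inner edge of $N(K_i)$, take a simple path of $H$ from $s$ that ends with this edge. Its longest suffix inside $K_i$, preceded by $s$, shows that the edge is s-useful in $N(K_i)$. By symmetry it is t-useful. The edges at $s$ and $t$ lie on simple paths from $s$ to $t$, because $N(K_i)$ is trimmed and no edge enters $s$ or leaves $t$. So every $N(K_i)$ is reduced, and the claim holds.

Otherwise assume by symmetry that $e=(x,z)$ is s-useless in $H$. The loop $L=L(x,z)$ lies in some $K_i$. Every edge of $H$ that ends in $L-\{z\}$ starts in $L$. Hence $e$ is s-useless in $N(K_i)$ as well.

Let $Z$ be the set of vertices with no path to $t$ in $H-e$. A simple path of $H$ from such a vertex to $t$ uses $e$, so $Z\subseteq L-\{z\}$. No edge of $H-e$ leaves $Z$. Consequently all edges of $H-e$ incident to $Z$ lie inside $L$, and they are t-useless both in $H-e$ and in $N(K_i)-e$.

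The graph $H'=H-e-Z$ is trimmed and has the same core as $H$. Replace $K_i$ by $K_i-Z$. By Lemma 5, the sets satisfy the hypothesis in $H'$. The $i$th network becomes $N(K_i)-e-Z$, which has the same core as $N(K_i)$. The other networks do not change. The claim follows by induction. $\square$

## 3 Finding the core

### 3.1 Overview of the algorithm

Lemmas 4 and 7 suggest a recursion: delete all t-useless edges, trim, and continue separately in each maximal s-loop. This recursion can be $\Omega(n)$ levels deep, because a loop may lose only a few vertices per level.

We avoid this with a linear-time procedure that deletes useless edges until no loop has more than two thirds of the edges. If $z$ is the header of a larger s-loop, then $F(z)$ is small, so $z$ can be found by a short search from $s$. To avoid repeating these searches, we move a *marker* forward from $s$ and search from the marker instead. A second marker moves backward from $t$. The difficulty is to move a marker only when no header of a large loop can appear behind it later.

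In Sections 3.2–3.4 the input is a trimmed network $H_0$ with $M$ edges, none of which enters $s$ or leaves $t$. The current graph is $H$. Put $b=\lfloor M/3\rfloor$. For a vertex set $X$, let $\operatorname{out}(X)$ be the number of edges **of $H_0$** with tail in $X$, and $\operatorname{in}(X)$ the number with head in $X$. These numbers are not affected by deletions.

### 3.2 Searching a window

On the s-side we keep a marker $w$ and a set $S$ of vertices already passed. Initially $w=s$ and $S=\emptyset$. At all times

$$w\notin S,\quad s\in S\cup\{w\},\quad \operatorname{out}(S)\le b,\quad\text{and every edge of $H$ leaving $S$ ends in } w. \tag{1}$$

In particular $F(w)\subseteq S$. For $z\notin S\cup\{w\}$, let $F_S(z)$ be the set of vertices that can be reached from $w$ in $H-S-z$. By (1),

$$F(z)-S\subseteq F_S(z),\quad\text{with equality if $w$ is reachable.} \tag{2}$$

For an integer $\Delta\ge1$, let $\delta=\min\{\Delta,\,b-\operatorname{out}(S)\}$. The *s-window of radius $\Delta$* is
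$$\{z\notin S\cup\{w\}:\ \operatorname{out}(F_S(z))\le\delta\}.$$
Windows of radius less than 1 are empty. A vertex $z$ of a window is *active* if it has an incoming edge whose tail is not in $F_S(z)$. By (1) this tail is not in $S$, so by (2) the edge is s-useless. A window is *quiet* if it has no active vertex. We use two operations.

- To *clear* a window, delete all such edges for all its vertices. These edges lie on no simple path from $w$ in $H-S$. So no set $F_S(\cdot)$ changes, and the window becomes quiet.
- To *advance* to a vertex $z$ of a window, replace $S$ by $S\cup F_S(z)$ and $w$ by $z$. This preserves (1).

The t-side is the mirror image. It has a marker $v$, a set $T$ and sets $B_T(\cdot)$, and it uses $\operatorname{in}$ in place of $\operatorname{out}$.

The next lemma adapts the two-pass local search of Chechik, Hansen, Italiano, Loitzenbauer and Parotsidis [CHI+17]. Their search finds one small set with a single exit vertex. We need all vertices of a window, so we include the proof.

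**Lemma 8** *In $O(\Delta)$ time we can do one of the following.*

- *Report* failure*. This happens only if the set $R$ of vertices that can be reached from $w$ in $H-S$ has $\operatorname{out}(R)\le2\delta$.*
- *List the s-window of radius $\Delta$ so that each vertex dominates all later ones, and identify its active vertices.*

*In the second case $\operatorname{out}(\{w\})\ge1$. We can then clear the window in $O(\Delta)$ time plus constant time per deleted edge, and advance to a listed vertex in $O(\Delta)$ time.*

**Proof:** Both passes search $H-S$ from $w$, using the adjacency lists of $H_0$. Reading a list entry is one *step*, even if the edge has been deleted or ends in $S$.

The first pass is a depth-first search of $2\delta+1$ steps. If it ends earlier, we report failure. Charge each step to the tail of its edge. Call a vertex *big* if its subtree in the search tree is charged more than $\delta$ steps. The root is big, and two disjoint subtrees cannot both receive more than $\delta$ steps. So the big vertices form a path $w=p_0,p_1,\dots,p_k$.

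Let $z$ be in the window. At most $\delta$ steps are charged to $F_S(z)$, and every other vertex of the tree is in the subtree of $z$. Hence $z=p_j$ for some $j\ge1$. Moreover,
$$p_i\notin F_S(z)\quad\text{for all } i>j, \tag{3}$$
since otherwise the whole subtree of $p_i$ would lie in $F_S(z)$, and $p_i$ would not be big.

The second pass starts afresh. It *expands* discovered vertices one at a time by reading their lists. The order is arbitrary, with one exception: the discovered $p_i$ of largest index waits as long as any other discovered vertex is unexpanded. Whenever some $p_j\ne w$ is the only discovered vertex left to expand, we list it. We stop when nothing is left, or just before step $\delta+1$.

When $p_j$ is listed, the expanded vertices form exactly $F_S(p_j)$, so $p_j$ is in the window. Vertices listed later are outside $S\cup F_S(p_j)$, so $p_j$ dominates them by (2).

Conversely, let $z=p_j$ be in the window. Until $z$ is expanded, only vertices of $F_S(z)$ are expanded. So the step limit is not exceeded, and by (3) no $p_i$ with $i>j$ is discovered. Thus $z$ is discovered, waits, and is listed.

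When $z$ is listed, the edges of $H$ into $z$ that have been read are exactly those with tail in $F_S(z)$. We mark them, and compare their number with the current in-degree of $z$ to see whether $z$ is active. At most $\delta$ edges are marked in total. We also keep doubly linked lists of the edges of $H$, from which the unmarked edges into $z$ can be deleted within the stated time. Finally, $F_S(z)$ is a prefix of the expansion order, which gives the bound for advancing. $\square$

### 3.3 Breaking large loops

The procedure alternates between the two sides and doubles the radius each time. It advances a marker only when its deletions have produced an active vertex on the *other* side. It stops immediately if a search reports failure.

```
procedure Break_large_loops(H0)
    H ← H0;  (S,w) ← (∅,s);  (T,v) ← (∅,t);  Δ ← 1
    Make the s-side the current side
    While Δ ≤ 4M do
        List the window of radius Δ on the current side
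        Let z be its first active vertex, if there is one
        Clear this window
        If the window of radius Δ/2 on the other side is quiet then
            Δ ← 2Δ
        Else
            Advance the current side to z;  Δ ← 1
        Exchange the current side and the other side
```

**Lemma 9** *The procedure takes $O(M)$ time and preserves the core. If no search fails, then both windows of radius $b$ are quiet at the end.*

**Proof:** Only s-or-t-useless edges are deleted, so the core is preserved. We claim that whenever the while-condition is tested, two windows are quiet: that of radius $\Delta/4$ on the current side, and that of radius $\Delta/2$ on the other side.

For $\Delta=1$ both are empty. When we are about to double $\Delta$, the current window of radius $\Delta$ has just been cleared, and the other window of radius $\Delta/2$ has been found quiet. After doubling and exchanging sides, these are the two windows of the claim. Since the final value of $\Delta$ exceeds $4M$, the last statement of the lemma follows.

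Consider an iteration that advances, say on the s-side. The other window was quiet before the clearing and is not quiet after it. So some edge was deleted, and $z$ exists. The vertex $z$ was active, so it was not in the window of radius $\Delta/4$. Hence $\operatorname{out}(F_S(z))>\Delta/4$. For $\Delta<4$ this inequality holds because $w\in F_S(z)$.

Apart from deletions, the iterations since the previous advance cost $O(1+2+\dots+\Delta)=O(\Delta)$. We charge this to the increase of $\operatorname{out}(S)+\operatorname{in}(T)$, a quantity that never exceeds $2b$. The iterations after the last advance cost $O(M)$, and so do all deletions. $\square$

### 3.4 Why no large loop survives

For the rest of this subsection, suppose that the final graph has a loop $L$ with more than $2M/3$ edges. Lemmas 10–13 are proved under this assumption, which is refuted in Lemma 14.

The vertices of $L$ are live throughout the procedure, and $\operatorname{out}(L)>2b$. Therefore $\operatorname{out}(L-S)>2b-\operatorname{out}(S)\ge2\delta$. By (1), $w$ is reachable, and all of $L-S$ can be reached from $w$ in $H-S$. So no search fails, and (2) holds with equality. The same is true on the t-side.

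Call a vertex $z$ *s-heavy* if $\operatorname{out}(F(z))\le b$. Any two s-heavy vertices dominate a common vertex of $L$. Hence s-heavy vertices are live, and of any two of them one dominates the other. The marker $w$, all vertices of s-windows, and all dominators of s-heavy vertices are s-heavy. A vertex stays s-heavy when edges are deleted.

Call a vertex *s-critical* if it is s-heavy and is the head of an s-useless edge. A vertex of an s-window is active exactly if it is s-critical. The mirror notions are *t-heavy* and *t-critical*.

Say that $u$ *encloses* $y$ if $u$ postdominates $y$ but $y$ does not dominate $u$. An s-heavy vertex $y$ is *s-safe* if

- **(a)** no s-critical vertex dominates $y$, and
- **(b)** no t-critical vertex encloses $y$.

The mirror notion is *t-safe*. Our aim is to show that the markers are always safe. Condition (a) says that no work has been left behind the marker. Condition (b) ensures that the other side cannot create any.

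In the next two lemmas, $H$ and $H'$ are the graphs before and after one clearing.

**Lemma 10** *Suppose that an s-window is cleared and that $y$ dominates the heads of all deleted edges. If $u$ encloses $y$ in $H'$, then $B'(u)=B(u)$.*

**Proof:** Otherwise some path to $t$ in $H-u$ contains a deleted edge. The head $z$ of the last such edge lies in $B'(u)$. It is s-heavy, and so it is reachable. By (D2), $H'$ has a path from $y$ to $z$ through vertices dominated by $y$. This path avoids $u$, since $y$ does not dominate $u$. So $y\in B'(u)$, although $u$ postdominates $y$ in $H'$. $\square$

**Lemma 11** *Suppose that a t-window is cleared. If $y$ is s-safe in $H$, then it is s-safe in $H'$.*

**Proof:** The sets $B(\cdot)$ do not change, and $F'(y)\subseteq F(y)$. So a t-critical vertex that encloses $y$ in $H'$ has both properties in $H$. This proves (b).

Suppose that (a) fails in $H'$. Then $H'$ has an edge $(x,z)$ such that $z$ dominates both $x$ and $y$ in $H'$. If $z$ dominated both in $H$, it would violate (a) in $H$. So $H-z$ has a simple path $P$ from $s$ to $x$ or to $y$. This path contains a deleted edge; let $(u,u')$ be the first one. Then $u$ is t-critical in $H$, and
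$$u\in F'(z)\subseteq F'(y)\subseteq F(y).$$
Thus $y$ does not dominate $u$ in $H$. Since $u$ does not enclose $y$ in $H$, we get $y\in B(u)$.

By (D2), $H'$ has a path $Q$ from $z$ to $y$ outside $F'(z)$, and so $Q$ avoids $u$. Now start at $u'$ and follow the rest of $P$, which avoids $u$ because $P$ is simple. If $P$ ends at $x$, continue with $(x,z)$ and $Q$. We arrive at $y\in B(u)$ without meeting $u$. Hence $u'\in B(u)$, which contradicts the fact that $(u,u')$ is t-useless in $H$. $\square$

**Lemma 12** *If $w$ is s-safe, then the first active vertex $z$ of an s-window dominates every s-critical vertex.*

**Proof:** Suppose that $z$ does not dominate the s-critical vertex $z'$. Both are s-heavy, so $z'$ dominates $z$. By (a), $z'$ does not dominate $w$. Hence $z'\ne w$, and $z'$ lies on every path from $w$ to $z$. One such path runs in $H-S$, so $z'\notin S$. Since $F(z')\subseteq F(z)$, the vertex $z'$ is in the same window, and it is active. It is therefore listed after $z$. So $z$ dominates it by Lemma 8, a contradiction. $\square$

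**Lemma 13** *At all times $w$ is s-safe and $v$ is t-safe.*

**Proof:** Initially $w=s$. The only dominator of $s$ is $s$, which has no incoming edge. No vertex encloses $s$, because $s$ dominates every vertex. So $s$ is s-safe, and likewise $t$ is t-safe.

By symmetry it suffices to consider an iteration on the s-side. Let its clearing turn $H$ into $H'$. The marker $v$ stays t-safe by the mirror of Lemma 11. The marker $w$ keeps property (a), since the sets $F(\cdot)$ do not change. Also $w$ dominates all vertices of the window. By Lemma 10, a t-critical vertex that encloses $w$ in $H'$ therefore had both properties in $H$. So $w$ keeps (b).

Now suppose that the iteration advances to $z$. We show that $z$ is s-safe in $H'$.

Every s-critical vertex of $H'$ was s-critical in $H$, so it is dominated by $z$ by Lemma 12. The vertex $z$ itself is no longer s-critical. By (D1), property (a) holds for $z$.

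For (b), let $u$ be the first active vertex of the t-window of radius $\Delta/2$ in $H'$. If $B'(u)=B(u)$, then $u$ was an active vertex of the t-window of that radius in $H$. But this window was quiet, by the proof of Lemma 9. So $B'(u)\ne B(u)$. Since $z$ dominates the heads of all deleted edges, Lemma 10 shows that $u$ does not enclose $z$ in $H'$.

The rest of the argument takes place in $H'$. Suppose that a t-critical vertex $u'\ne u$ encloses $z$. By the mirror of Lemma 12, $u$ postdominates $u'$, and hence $z$. As $u$ does not enclose $z$, it follows that $z$ dominates $u$. The vertex $u$ is live, so by (D2) there is a path from $z$ to $u$ through vertices dominated by $z$. This path avoids $u'$. Moreover $u\in B'(u')$ by the mirror of (D1). Thus $z\in B'(u')$, although $u'$ postdominates $z$. This contradiction proves (b). $\square$

**Lemma 14** *After Break_large_loops, every loop has at most $2M/3$ edges.*

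**Proof:** Suppose that the loop $L$ above exists. By symmetry, let it be an s-loop, with header $z$. Fewer than $M/3$ edges of $H_0$ have their tail outside $L$. So every set $X$ disjoint from $L$ has $\operatorname{out}(X)\le b$. This applies to $F(z)$, and hence $z$ is s-critical.

By Lemma 13, $z$ does not dominate $w$, so $w\notin L$. The set $L$ is strongly connected and is not contained in $S$. Since $S$ can be left only through $w$, we get $L\cap S=\emptyset$. Therefore $z\notin S\cup\{w\}$ and
$$\operatorname{out}(S)+\operatorname{out}(F_S(z))=\operatorname{out}(S\cup F(z))\le b .$$
So $z$ is an active vertex of the s-window of radius $b$. No search has failed, so this contradicts Lemma 9. $\square$

### 3.5 The recursion

Lemma 14 counts all edges of a network $N(K)$, but we want its number of inner edges to shrink. We therefore give the inner edges more weight by duplicating them. Parallel copies have the same ends, so a clearing deletes all of them or none. The complete algorithm follows.

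```
Main Program
    Delete all edges entering s or leaving t, and trim G
    For each strongly connected component K with |K| ≥ 2 do
        Reduce(N(K))
    Delete from G every edge deleted as an inner edge in some call
    Return G

procedure Reduce(N)
    1. Replace each inner edge by ten parallel copies
       Break_large_loops(N)
       Merge the surviving copies again
    2. Trim N, delete all its t-useless edges, and trim again
    3. For each maximal s-loop K of N do
           Reduce(N(K)), where N(K) is formed from the current N
```

**Theorem 15** *Let $G$ be a directed graph with $n$ vertices and $m\ge1$ edges, without self-loops or parallel edges. Its largest subgraph without s-or-t-useless edges can be found deterministically in $O(n+m\log(2n^2/m))$ time and $O(n+m)$ space.*

**Proof:** Consider a call on a network $N(K)$ with $k$ inner edges. The set $K$ is strongly connected and has at least two vertices, so $|K|\le k$. Step 1 thus works on $M\le10k+2|K|\le12k$ edges. By Lemma 14, each remaining loop has at most $8k$ edge copies, that is, at most $4k/5$ edges. By Lemma 5 this is still true after Step 2. So each recursive call has at most $4k/5$ inner edges, and the recursion terminates.

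We show by induction that a call, together with its recursive calls, deletes exactly those inner edges that are outside the core of its network. Steps 1 and 2 preserve the core. After Step 2 the network is trimmed and has no t-useless edge, so it has no t-loop. Every loop therefore lies in a maximal s-loop. These sets avoid $s$ and $t$, and they are disjoint by Lemma 4. Lemma 7 completes the induction. The same lemma, applied to the strongly connected components, shows that the main program returns the core of $G$.

By Lemmas 4 and 9 and the linear-time dominator algorithm, a call takes $O(k)$ time apart from its recursive calls. The calls at depth $d$ have disjoint sets $K$, so together they have at most $m$ inner edges. Each of them also satisfies $k\le(4/5)^dm$ and $k\le|K|^2$, and hence $k\le|K|\sqrt m\,(4/5)^{d/2}$. The total time is therefore
$$O\Big(n+m+\sum_{d\ge0}\min\big\{m,\ n\sqrt m\,(4/5)^{d/2}\big\}\Big).$$
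The terms with $d\ge\log_{5/4}(n^2/m)$ are bounded by a geometric series with sum $O(m)$. Each earlier term is at most $m$. This gives the time bound.

For the space bound, let each call build the networks of its recursive calls and then discard its own. The networks waiting to be processed have disjoint sets of inner edges, so they occupy $O(m)$ space. $\square$

## 4 Conclusion

We showed that the repeated removal of s-or-t-useless edges takes $n-2$ rounds in the worst case, for $n\ge4$. Its result can be computed in $O(n+m\log(2n^2/m))$ time without carrying out the rounds. Both results rest on the fact that new loops arise only inside old ones. The core may still contain edges that lie on no simple path from $s$ to $t$; no polynomial-time method removes all such edges unless P = NP. Two problems remain open.

- Can the core of a sparse graph be found in linear time? Our logarithmic factor comes only from the depth of the recursion.
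- An edge $(x,y)$ lies on no simple path from $s$ to $t$ whenever some vertex both dominates $x$ and postdominates $y$. Definition 1 covers the cases in which this vertex is $x$ or $y$. Can the more general rule also be applied exhaustively in near-linear time?
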